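# ON RANDOMIZED PROJECTIONS AND ACTIVE-SET METHODS WITH POLYLOGARITHMIC DEPENDENCE ON THE NUMBER OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for active-set methods contain a factor proportional to the number of constraints or variables, because an iteration that reaches the boundary of a face is only known to gain one constraint. We replace this factor by a polylogarithmic one. Consider a possibly indefinite quadratic on a polytope with $q$ constraints in $\mathbb R^n$, with data scaled to unit size, and regard slacks of at most $\delta$ as active. We give a randomized algorithm that never releases a constraint, never exceeds the initial objective value by $\delta$, and reaches a face on which first- and second-order conditions hold approximately. Its expected number of iterations is polynomial in $\log(q/\delta)$. With high probability, the whole run takes $\tilde O(n^{1/3})$ matrix factorizations or, on a box with curvature tolerance $\mu$, $\tilde O(\mu^{-1/2})$ Hessian-vector products.

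We then consider a function bounded below on a box, with bounded gradient and bounded Lipschitz-continuous Hessian. With high probability, $O(\varepsilon^{-3/2})$ evaluations give gradient norm $O(\varepsilon)$ and curvature at least $-O(\sqrt\varepsilon)$ on all the free variables. The work is $\tilde O(\varepsilon^{-7/4})$ products if the projected gradient must be $O(\varepsilon^{3/4})$, and $\tilde O(\varepsilon^{-9/4})$ products if it must be $O(\varepsilon)$. The dimension enters these bounds only through logarithms, whose exponents are large.

**Key words.** Active-set strategies, nonconvex quadratic programming, randomized algorithms, second-order conditions, complexity.

**AMS subject classifications.** 90C20, 90C30, 65K05, 90C60, 68W20.

## 1. Introduction.

An active-set method works inside a face of the feasible set, acquiring constraints, until the current face is exhausted. Only then does it release constraints. This paper is about the cost of the first task.

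Birgin and Martínez [3] proved that such a method finds an $\varepsilon$-stationary point under $q$ linear constraints in $O((q+2)\varepsilon^{-3/2})$ iterations. The factor $q+2$ accounts for iterations that end on the boundary of a face, with negligible decrease and a single new constraint. They also project infeasible trial points onto the feasible set, hoping to gain many constraints at once. These "magical steps" help in their experiments but play no role in their bound. We ask whether some step of this kind works for every instance.

The answer is affirmative if the step is randomized. We take a Newton or negative-curvature direction, give it a random length, and project it in a Hessian norm onto the steps that are feasible with *both* signs. If the result does not give a substantial decrease, we choose its sign by tossing a coin. For any quadratic on any polytope, with data scaled to unit size, this exhausts a face to accuracy $\delta$ in $(\log(q/\delta))^{O(1)}$ expected iterations (Theorem 2.1). Here, slacks of at most $\delta$ are held fixed, and the objective may exceed its initial value by less than $\delta$.

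The run costs $\tilde O(n^{1/3})$ factorizations. On a box it costs, up to logarithms, as much as one run of the Lanczos method (Theorem 3.1). For smooth problems with known derivative bounds, we obtain a method in which both the evaluations and the work on the models are bounded. The efficient minimization of the models was the question left open at the end of [3].

Several lines of work are related to ours. A factor $n$ is still present in the recent active-set bounds of [2]. The method of [14] reaches second-order conditions on the active face at a cost polynomial in the dimension. The methods of [9, 17] use conditions in which variables close to a bound are scaled down. In particular, Xie and Wright [17] match the unconstrained bound of $\tilde O(\varepsilon^{-7/4})$ operations [4], with tolerance $\varepsilon^{3/4}$ on the signs of the multipliers. We reach the same exponents with unscaled conditions on every free variable.

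For quadratics, inertia-controlling methods [8] may need $n$ successive steps to exhaust a face, as may the purification procedures of linear programming [12, 15]. Convex problems can be solved outright by interior-point or accelerated gradient methods. For indefinite quadratics, finding a KKT point on a box is CLS-complete [7], and we know of no earlier sublinear bound for exhausting a face to high accuracy.

Two ideas are borrowed. Random walks that acquire constraints come from discrepancy theory [1, 13]. The approximate projection of Section 3 adapts the width-reduced reweighting of [5, 6], with initial weights in the spirit of [10]. The new ingredient is the potential function of Section 2. It shows that the walk acquires the constraints that obstruct the Newton step or carry the negative curvature, although these are never identified.

Section 2 presents the algorithm for quadratics and bounds its iterations. Section 3 bounds their cost. Section 4 treats smooth objective functions, and Section 5 collects conclusions and limitations.

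**Notation.** $\|\cdot\|$ is the Euclidean norm and $P_S$ is the Euclidean projection onto $S$. The gradient and Hessian of $f$ are $g(x)$ and $H(x)$, and $g_P(x)=P_\Omega(x-g(x))-x$. The symbol $\tilde O$ hides powers of logarithms of the parameters. Arithmetic is exact.

## 2. Randomized algorithm within the faces.

Consider the minimization of $f$ on
$$\Omega=\{x\in\mathbb R^n \mid a_j^Tx\le b_j,\ j=1,\dots,q\},\qquad \|a_j\|=1 .$$

**Assumption A1.** *The function $f$ is quadratic with Hessian $H$, the diameter of $\Omega$ is at most $1$, $x^0\in\Omega$, $\|H\|\le1$, and $\|g(x^0)\|\le1$.*

Every quadratic on a polytope satisfies this after scaling. Note that $n<q$.

Let $0<\delta\le\mu\le1$. Write $s_j=b_j-a_j^Tx$ and define
$$J(x)=\{j\mid s_j\le\delta\},\qquad V(x)=\{v\mid a_j^Tv=0 \text{ for all } j\in J(x)\},$$
$$K(x)=\{v\in V(x)\mid |a_j^Tv|\le s_j\text{ for all }j\notin J(x)\}.$$
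The constraints in $J(x)$ are called *frozen*. Let
$$L=\max\{L_0,\lceil\log_2(q/\delta)\rceil\},\qquad \tau=L^{-17},$$
where the integer $L_0$ is a sufficiently large absolute constant. Inequalities that hold for all large $L$ will be used without comment.

For a subspace $V$ and $\sigma>0$, let $\lambda_V$ be the smallest eigenvalue of $P_VH$ on $V$, and let $D$ be the operator $P_V(H+2\sigma I)$ on $V$. For $u,v\in V$ we write
$$\langle u,v\rangle=u^T(H+2\sigma I)v,\qquad |v|^2=\langle v,v\rangle .$$

**Algorithm 2.1.** Initialize $x\leftarrow x^0$, $\sigma\leftarrow1$, $F\leftarrow f$, and start in *curvature mode*.

**Step 1.** Set $V\leftarrow V(x)$. If $V=\{0\}$, stop.

**Step 1.1** (curvature mode). If $\sigma\le\mu$, set $\bar x\leftarrow x$ and $F\leftarrow f+\sigma\|\cdot-\bar x\|^2$, and enter *Newton mode* permanently. Otherwise, compute an estimate $\lambda\in[\lambda_V,\lambda_V+\sigma/4]$. If $\lambda>-\sigma/4$, halve $\sigma$ and repeat Step 1.1.

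**Step 1.2** (Newton mode). If $\|P_V\nabla F(x)\|\le\delta$, stop.

**Step 2.** Let $B=f(x^0)+\delta-F(x)$.

- In curvature mode, let $c=(\sigma D^{-1})^{30L}\zeta'$, where $\zeta'$ is a standard Gaussian vector in $V$, and let $\Delta=B$.
- In Newton mode, let $c_0=-D^{-1}P_V\nabla F(x)$ and $c=\zeta c_0$, where $\zeta$ is a standard Gaussian number. Choose $\Delta$ between $\frac12\min\{B,|c_0|^2\}$ and $\min\{B,|c_0|^2\}$.

**Step 3.** Let $t=2^i$, with $i$ uniform in $\{-30L,\dots,30L\}$. Compute $y$ such that
$$y\in L^2K(x),\qquad |tc-y|^2\le\min_{v\in K(x)}|tc-v|^2+L^{-3}|tc|^2, \tag{1}$$
and set $d=y/(2L^2)$.

**Step 4.** Let $x^+$ minimize $F$ on the segment $[x-d,x+d]$. Execute the first of the following cases that applies, and go to Step 1.

- *Descent iteration.* If $F(x^+)\le F(x)-\tau\Delta$, set $x\leftarrow x^+$.
- *Coin iteration.* If $d^T\nabla^2F\,d\le L\tau^2\Delta$, set $x\leftarrow x\pm d$ with a fair independent sign.
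- *Null iteration.* Leave $x$ unchanged.

The quantity $B$ is the amount by which $F$ is still allowed to increase. Coin iterations risk only a small fraction of it. By the *path* of the algorithm we mean the polygonal line through its iterates.

**Lemma 2.1.** *Suppose that Assumption A1 holds. The set $J(x)$ never loses an element, $2^{-L-1}\le\sigma\le1$, and $\lambda_V\ge-\sigma$. Thus $\sigma\|v\|^2\le|v|^2\le3\|v\|^2$ on $V$. At a coin iteration,*
$$|F(x+ud)-F(x)|\le3\tau\Delta\quad\text{for all }u\in[-1,1]. \tag{2}$$
*Moreover, $0<B<3$, the path lies in $\Omega$, and $f<f(x^0)+\delta$ along it.*

*Proof.* Since $d\in K(x)/2$, frozen slacks do not change and the others are at most halved. Initially $\lambda_V\ge-1$. Shrinking $V$ does not decrease $\lambda_V$. The parameter $\sigma$ is halved only if $\sigma>\mu\ge2^{-L}$ and $\lambda_V>-\sigma/2$.

At a coin iteration the descent test has failed, so
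$$|\nabla F(x)^Td|-\tfrac12d^T\nabla^2F\,d<\tau\Delta .$$
Together with the coin test, this gives $|\nabla F(x)^Td|\le2\tau\Delta$ and $|d^T\nabla^2F\,d|\le2\tau\Delta$, which imply (2). At a descent iteration, $F\le F(x)$ between $x$ and $x^+$, because $x^+$ minimizes a quadratic on a segment centered at $x$.

Since $3\tau\Delta<B$, induction gives $f\le F<f(x^0)+\delta$ along the path. Finally, $B\le\delta+3/2$ by Assumption A1. ∎

A *period* is a maximal part of the run in which $\sigma$ and the mode are fixed. There are at most $L+2$ periods. In both modes we now write $c=C\zeta$, where $\zeta$ is standard Gaussian in $\mathbb R^r$, $r\le n$, and $C:\mathbb R^r\to V$ is linear.

In Newton mode, $r=1$ and $C=c_0$. In curvature mode, let $V_0$ be the subspace at the start of the period, and identify $(V_0,\langle\cdot,\cdot\rangle)$ isometrically with $\mathbb R^r$. Let $X=\sigma D^{-1}$ on $V$, extended by zero on the $\langle\cdot,\cdot\rangle$-orthogonal complement of $V$ in $V_0$. Then
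$$\langle u,Xv\rangle=\sigma u^Tv\quad\text{for all }u,v\in V. \tag{3}$$
The vector $D^{-1/2}\zeta'$ is standard Gaussian in $(V,\langle\cdot,\cdot\rangle)$. Hence we may take $C=\sigma^{1/2}X^\alpha$ with $\alpha=30L-1/2$.

For linear maps $Y,Z:\mathbb R^r\to V$, we use the inner product $\langle Y,Z\rangle=\mathbb E\langle Y\zeta,Z\zeta\rangle$ and its norm $|\cdot|$. Define $N=|C|^2$ and $\hat C=C/|C|$.

**Lemma 2.2.** *Suppose that Assumption A1 holds. Then $N\le2^{2L}$, and $N\ge2^{-50L}$ whenever Step 2 is reached. If, within a period and with $x$ fixed, $V$ is replaced by a subspace $V'\subseteq V$, the new quantities satisfy*
$$|C'-C|^2\le N-N'. \tag{4}$$

*Proof.* In Newton mode, $\|\nabla F(x)\|\le4$, so $N\le16/\sigma$. At Step 2 we have $N\ge\delta^2/3$. The vector $c_0'$ is the $\langle\cdot,\cdot\rangle$-orthogonal projection of $c_0$ onto $V'$, so (4) holds with equality.

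In curvature mode, $N=\sigma\operatorname{tr}X^{2\alpha}$ and the eigenvalues of $X$ lie in $[0,1]$. Thus $N\le n$. At Step 2 we have $\lambda_V\le-\sigma/4$, so $X$ has an eigenvalue of at least $4/7$. Hence $N\ge\sigma(4/7)^{60L}\ge2^{-50L}$.

Let $v_i$ be a $\langle\cdot,\cdot\rangle$-orthonormal eigenbasis of $X'$ in $V'$, with eigenvalues $\chi_i$. By (3), $\chi_i=\langle v_i,Xv_i\rangle$. Jensen's inequality gives $\langle v_i,X^\alpha v_i\rangle\ge\chi_i^\alpha$. Therefore
$$\langle C,C'\rangle=\sigma\sum_i\chi_i^\alpha\langle v_i,X^\alpha v_i\rangle\ge N',$$
which is equivalent to (4). ∎

We will also use the following observation. In Newton mode, with $V$ fixed, moving $x$ by $v\in V$ replaces $c_0$ by $c_0-v$ and changes $N$ by twice the change in $F$. In curvature mode, such a move does not affect $C$.

We now define the potential function. For $j\notin J(x)$, let $\tilde a_j\in V$ satisfy $\langle\tilde a_j,v\rangle=a_j^Tv$ for all $v\in V$. Given multipliers $\omega_j\in\mathbb R^r$, let $A\omega$ be the map $\zeta\mapsto\sum_j(\omega_j^T\zeta)\tilde a_j$. Sums over $j$ always exclude frozen constraints. With $p=1-1/L$, define
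$$\phi_h=\min_\omega\Big\{|\hat C-A\omega|^2+\sum_j\big(s_j\|\omega_j\|/h\big)^p\Big\},\qquad \Phi=\sum_{i=-2L}^{2L}\phi_{2^i}. \tag{5}$$
If $C=0$, set $\Phi=0$. The minimum is attained, by coercivity. Taking $\omega=0$ shows that $0\le\phi_h\le1$, so $0\le\Phi\le5L$.

The number $\phi_h$ is small when $C$ is close to a combination of normals whose slacks are small at the scale $h$. Because $p<1$, symmetric perturbations of those slacks decrease it on average.

**Lemma 2.3.** *Keep the slacks fixed, freeze any number of further constraints, and replace $C\neq0$ by any map $C'$ into the resulting subspace. Then $\Phi$ increases by at most $40L\,|C'-C|/|C|$.*

*Proof.* We may assume that $C'\ne0$. Let $\omega$ be optimal for $\phi_h$, and drop the multipliers of the newly frozen constraints. The new map $A\omega$ is the orthogonal projection of the old one, while $\hat C'$ is fixed by this projection. Hence the new residual has norm at most $|\hat C-A\omega|+u$, where $u=|\hat C'-\hat C|\le2$.

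Since $|\hat C-A\omega|\le1$, the increase of $\phi_h$ is at most $2u+u^2\le4u$. Now use $u\le2|C'-C|/|C|$ and sum over the scales. ∎

The next lemma is the main step. It shows that $d$ moves the slacks that carry the optimal multipliers in (5).

**Lemma 2.4.** *Suppose that Assumption A1 holds, and condition on the state at the beginning of Step 2. There is a scale $h'$ in the sum (5) with the following property. If $\omega$ is optimal for $\phi_{h'}$ and $m_j=s_j\|\omega_j\|/h'$, then*
$$\mathbb E\Big[\sum_j m_j\,(a_j^Td/s_j)^2\ \mathbf 1_{\{\text{the iteration is not null}\}}\Big]\ge2^{-18}L^{-11}. \tag{6}$$

*Proof.* We first choose the scale. For maps $Y:\mathbb R^r\to V$, define
$$e(h)=\max\big\{2\langle\hat C,Y\rangle-|Y|^2\ \big|\ \|Y^Ta_j\|\le s_j/h\text{ for all }j\notin J(x)\big\}.$$
The objective equals $1-|\hat C-Y|^2$, and $e$ is nonincreasing. Since $Y=0$ is strictly feasible, Lagrangian duality gives
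$$e(h)=\min_\omega\Big\{|\hat C-A\omega|^2+\frac2h\sum_js_j\|\omega_j\|\Big\}. \tag{7}$$

We have $\|\hat C^Ta_j\|\le\sigma^{-1/2}$ and $s_j>\delta$. Thus $Y=\hat C$ is feasible for $h=2^{-2L}$, and $e(2^{-2L})=1$. On the other hand, if $v\in K(x)$ then $x\pm v\in\Omega$, so $|v|\le1$. For feasible $Y$, the columns of $hY$ belong to $K(x)$. Hence $e(2^L)\le2\sqrt n\,2^{-L}\le1/2$.

It follows that there is a first $h\in\{2^{-2L},2^{-2L+1},\dots,2^{L-1}\}$ with $e(h)-e(2h)\ge L^{-2}$. For this $h$ we have $e(h)\ge1-3/L$. Set $h'=4h$.

For all $u\ge0$ we have $u^p\le4u+2^{2-2L}$, as one sees by comparing $u$ with $2^{-2L}$. Inserting in (5) the multipliers that are optimal in (7) at $2h$, we get
$$\phi_{h'}\le e(2h)+2^{2-L}\le e(h)-L^{-2}+2^{2-L}.$$
Now let $\omega$ and $m_j$ be as in the statement, and put $Z=\hat C-A\omega$ and $m=\sum_jm_j$. Since $\sum_jm_j^p\le1$, we have $m_j\le m_j^p$ and $m\le1$. Therefore
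$$|Z|^2+m\le e(h)-L^{-2}+2^{2-L}. \tag{8}$$

Next we choose the length. By Lemma 2.2, one of the $60L+1$ values of $t$ satisfies
$$h/(2L)<\theta\le h/L,\qquad\text{where }\theta=t|C| .$$
Condition on this value. Let $Y$ attain $e(h)$ and let $z=y/\theta$. In curvature mode, let $W$ be the span of the eigenvectors of $X$ with eigenvalues of at least $0.55$. Let $G$ be the event that the following hold:

(a) $\theta Y\zeta\in K(x)$;

(b) $|\hat C\zeta|^2\ge L^{-1/2}$;

(c) $|(\hat C-Y)\zeta|^2\le L^{-3/4}$;

(d) in curvature mode, the component of $\hat C\zeta$ orthogonal to $W$ has squared norm at most $L^{-3/4}$.

Condition (a) fails with probability at most $2q\exp(-L^2/2)$. A nonnegative Gaussian quadratic form $Q$ of mean $1$ satisfies $\mathbb E\exp(-Q/(2u))\le(1+1/u)^{-1/2}$. Hence $\mathbb P(Q\le u)\le2\sqrt u$, and (b) fails with probability at most $2L^{-1/4}$.

The quantity in (c) has mean $1-e(h)\le3/L$. The quantity in (d) has mean at most $n(0.55\cdot7/4)^{60L-1}\le\exp(-L)$. By Markov's inequality, $\mathbb P(G^c)=O(L^{-1/4})\le1/192$.

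On $G$, conditions (1) and (a) give
$$|\hat C\zeta-z|^2\le|(\hat C-Y)\zeta|^2+L^{-3}|\hat C\zeta|^2. \tag{9}$$
By (b) and (c), the right-hand side is at most $2L^{-1/4}|\hat C\zeta|^2$.

We claim that the iteration is not null on $G$. In curvature mode, the distance from $z$ to $W$ is $O(L^{-1/8})|z|$, so $\langle z,Xz\rangle\ge|z|^2/2$. By (3), $z^THz=|z|^2-2\langle z,Xz\rangle\le0$, and the coin test holds.

In Newton mode, $d$ is nearly parallel to $\pm c_0$, so
$$|\nabla F(x)^Td|=|\langle c_0,d\rangle|\ge0.9\sqrt N\,|d| .$$
A downhill step of length $u=\min\{|d|,\sqrt N\}$ along the segment thus decreases $F$ by at least $0.4\sqrt N u$. If the descent test fails, then $u<2.5\tau\Delta/\sqrt N<\sqrt N$. In that case $u=|d|$ and $d^T\nabla^2F\,d=|d|^2\le6.25\tau^2\Delta$, so the coin test holds. The claim is proved.

Finally, we estimate the motion of the slacks. Let $\tilde z=z$ on $G$ and $\tilde z=Y\zeta$ on $G^c$. By (9),
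$$\mathbb E\big[2\langle\hat C\zeta,\tilde z\rangle-|\tilde z|^2\big]\ge e(h)-L^{-3}.$$
Consequently,
$$|Z|^2\ge\mathbb E\big[2\langle Z\zeta,\tilde z\rangle-|\tilde z|^2\big]\ge e(h)-L^{-3}-2\sum_j\mathbb E\big[(\omega_j^T\zeta)(a_j^T\tilde z)\big].$$
Comparing with (8), we obtain
$$2\sum_j\mathbb E\big[(\omega_j^T\zeta)(a_j^T\tilde z)\big]\ge\tfrac12L^{-2}+m. \tag{10}$$
Hölder's inequality and the Gaussian fourth moment give
$$\mathbb E\big[(\omega_j^T\zeta)(a_j^TY\zeta)\mathbf 1_{G^c}\big]\le\sqrt{3\,\mathbb P(G^c)}\ \|\omega_j\|\,s_j/h\le m_j/2 .$$
Thus $G^c$ contributes at most $m$ to the left-hand side of (10).

Put $\rho_j=\mathbb E[(a_j^Td/s_j)^2\mathbf 1_G]$. Recall that $z=2L^2d/\theta$, $\theta>h/(2L)$, and $\|\omega_j\|=4hm_j/s_j$. By the Cauchy–Schwarz inequality and $m\le1$,
$$\tfrac14L^{-2}\le\sum_j\mathbb E\big[(\omega_j^T\zeta)(a_j^Tz)\mathbf 1_G\big]\le16L^3\sum_jm_j\sqrt{\rho_j}\le16L^3\Big(\sum_jm_j\rho_j\Big)^{1/2}.$$
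Hence $\sum_jm_j\rho_j\ge2^{-12}L^{-10}$. The chosen value of $t$ has probability at least $1/(64L)$, and (6) follows. ∎

Let $\nu=2^{-51L}$ and
$$\Theta=\Phi+L^{19}\log\frac{N+\nu}{B}.$$

**Lemma 2.5.** *Suppose that Assumption A1 holds. Conditionally on the past, Steps 2–4 and the subsequent update of $J(x)$ and $V$ decrease $\Theta$ by at least $L^{-13}$ in expectation.*

*Proof.* Let $h'$ and $m_j$ be given by Lemma 2.4, and let
$$\Gamma=\frac1{4L}\sum_jm_j(a_j^Td/s_j)^2\le1 .$$
A null iteration does not change $\Theta$. We show that, given $d$, any other iteration changes $\Theta$ by at most $-\Gamma+2L^{-13}$ on average. By (6), the expected change is then at most $-2^{-20}L^{-12}+2L^{-13}\le-L^{-13}$.

Consider a descent iteration. Then $B$ increases and, by (4), $N$ does not increase. Either $\Delta\ge B/2$, or we are in Newton mode and $\Delta\ge N/2$. In both cases $\log((N+\nu)/B)$ decreases by at least $\tau/3$. Hence $\Theta$ changes by at most $5L-L^2/3\le-1$.

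Consider a coin iteration. We change first the slacks, then $C$ and $B$, and then the frozen set.

For $|u|\le1/2$, the binomial series gives
$$\tfrac12\big[(1+u)^p+(1-u)^p\big]\le1-\tfrac12p(1-p)u^2\le1-u^2/(4L).$$
Keep the old optimal multipliers in (5) and change only the slacks. On average over the sign, no $\phi_h$ increases. Since $m_j^p\ge m_j$, the term $\phi_{h'}$ decreases by at least $\Gamma$.

Let $w$ be the change in $F$. Its mean is at most $L\tau^2\Delta/2$, and $|w|\le3\tau\Delta$ by (2). The change in $-\log B$ is at most $w/B+w^2/B^2$, whose mean is at most $L\tau^2$. In Newton mode, $\log(N+\nu)$ changes by at most $2w/(N+\nu)$, whose mean is also at most $L\tau^2$. In that mode $C$ changes by $\mp d$, where $|d|^2\le L\tau^2N$. By Lemma 2.3, these changes add at most
$$2L^{20}\tau^2+40L^{3/2}\tau\le L^{-13}$$
to the mean of $\Theta$.

After the move we still have $N\ge\nu$. Let $N'$ be the value once the new constraints are frozen, and put $u=\log((N+\nu)/(N'+\nu))\ge0$. Then $1-N'/N\le2u$. By (4) and Lemma 2.3, this last operation changes $\Theta$ by at most
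$$40L\sqrt{2u}-L^{19}u\le L^{-13}+(800L^{15}-L^{19})u\le L^{-13}.$$
Adding the three contributions completes the proof. ∎

**Theorem 2.1.** *Suppose that Assumption A1 holds and that $0<\delta\le\mu\le1$. Algorithm 2.1 stops after $O(L^{34})$ iterations in expectation, with an absolute implied constant. Its path is feasible, $f<f(x^0)+\delta$ along it, and no frozen slack ever changes. The final point $x$ satisfies*
$$v^THv\ge-\mu\|v\|^2\ \text{ for all }v\in V(x),\qquad \|P_{V(x)}g(x)\|\le\delta+2\mu\|x-\bar x\|, \tag{11}$$
*where $\bar x$ is a point of the path.*

*Proof.* By Lemmas 2.1 and 2.2, $\Theta\ge-O(L^{20})$ at all times, and $\Theta\le O(L^{20})$ initially. A change of period leaves $B$ unchanged, so it increases $\Theta$ by $O(L^{20})$. There are $O(L)$ such changes.

Let $T$ be the number of iterations. Summing Lemma 2.5 over the first $k$ iterations gives $L^{-13}\,\mathbb E\min\{T,k\}\le O(L^{21})$. The bound follows on letting $k\to\infty$.

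If $V(x)=\{0\}$, then (11) is trivial. Otherwise the algorithm stops at Step 1.2 with $\sigma\le\mu$, and (11) follows from Lemma 2.1 and the definition of $F$. The remaining statements are in Lemma 2.1. ∎

For $\mu=\delta$, (11) shows that $x$ minimizes $f$ to within $4\delta$ over the whole set $\Omega\cap(x+V(x))$. This set is a face of $\Omega$ whose defining hyperplanes have been shifted inward by at most $\delta$. No nondegeneracy or conditioning of the constraints has been assumed.

## 3. Computation of the steps.

Condition (1) is loose enough to be met with few linear systems. Choose $\langle\cdot,\cdot\rangle$-orthonormal coordinates in $V$, and rescale so that $tc$ becomes a unit vector $\hat c$. In these coordinates, $K(x)=\{v\mid|u_j^Tv|\le1\text{ for all }j\}$ for suitable vectors $u_j$. For weights $w\ge0$, define
$$M(w)=I+\sum_jw_ju_ju_j^T,\qquad y(w)=M(w)^{-1}\hat c,\qquad \mathcal E(w)=\hat c^Ty(w)\in[0,1].$$
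In the original variables, $M(w)$ is the restriction to $V$ of $H+2\sigma I$ plus a nonnegative combination of the matrices $a_ja_j^T$. Thus each constraint has its own regularization parameter.

**Algorithm 3.1.** Let $U=nL^5$ and $w_j\leftarrow1/(qU)$ for all $j$.

**Step 1.** While some $j$ has $u_j^TM(w)^{-1}u_j>U$, double $w_j$ for all such $j$.

**Step 2.** Compute $y=y(w)$.

**Step 2.1.** If some $j$ has $|u_j^Ty|>n^{1/3}L^2$, add $1/U$ to $w_j$ for one such $j$ and go to Step 2.

**Step 2.2.** Store $y$, and double $w_j$ for all $j$ with $|u_j^Ty|>L^2/2$. If $\lceil6n^{1/3}L\rceil$ vectors have been stored, return their average. Otherwise go to Step 2.

**Lemma 3.1.** *Algorithm 3.1 factorizes $O(n^{1/3}L)$ matrices, and its output satisfies (1).*

*Proof.* The numbers $u_j^TM(w)^{-1}u_j$ never increase and are at most $1/w_j$. Hence Step 1 ends after at most $L$ doubling rounds. Since $\sum_jw_ju_j^TM(w)^{-1}u_j\le n$, each round adds at most $n/U$ to $\sum_jw_j$. This sum is therefore at most $2L^{-4}$ after Step 1.

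Every later update $w\to w'$ adds to $M=M(w)$ a matrix $S$ with $0\preceq S\preceq M$. At Step 2.1, this is guaranteed by Step 1. It follows that $M^{-1}-(M+S)^{-1}\succeq\frac12M^{-1}SM^{-1}$, and so
$$\mathcal E(w)-\mathcal E(w')\ge\tfrac12\sum_j(w'_j-w_j)(u_j^Ty)^2 .$$
Two consequences follow. Step 2.1 updates a weight at most $2n^{1/3}L$ times, which proves the count. Also, the total weight added after Step 1 is at most $8L^{-4}$, so $\sum_jw_j\le L^{-3}$ throughout.

In particular, each weight is doubled at most $\log_2(qU)\le3L$ times. The average $\bar y$ thus satisfies
$$|u_j^T\bar y|\le\frac{L^2}2+\frac{3L\cdot n^{1/3}L^2}{6n^{1/3}L}=L^2 .$$
For every stored $y$ and every $v\in K(x)$,
$$2\hat c^Ty-\|y\|^2\ge\mathcal E(w)\ge2\hat c^Tv-v^TM(w)v\ge2\hat c^Tv-\|v\|^2-L^{-3}.$$
By concavity, the same lower bound holds for $\bar y$. This is the second part of (1). ∎

**Theorem 3.1.** *Suppose that Assumption A1 holds and that $0<\delta\le\mu\le1$. With probability at least $1-\delta$, a path and a final point as in Theorem 2.1 can be computed using either*

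*(a) $O(n^{1/3}L^{36})$ factorizations of regularized reduced Hessians; or*

*(b) $O\big((1+\|H\|/\mu)^{1/2}L^{38}\big)$ products of $H$ with a vector, and as many Euclidean projections onto the sets $V(x)$ and $K(x)$.*

*If $\Omega$ is a box, each projection in (b) costs $O(n)$ operations.*

*Proof.* Restart Algorithm 2.1 from $x^0$ whenever it exceeds twice the bound of Theorem 2.1, and allow $2L$ attempts. This uses $O(L^{35})$ iterations. All attempts fail with probability at most $2^{-2L}$.

For (a), take $\lambda=\lambda_V$. The test at Step 1.1 is then decided by attempting a Cholesky factorization of $H+(\sigma/4)I$ on $V$. Step 2 needs one factorization, and Lemma 3.1 covers Step 3.

For (b), let $\kappa=1+\|H\|/\mu$. The condition number of $D$ is $O(\kappa)$. With a random start, $O(\sqrt\kappa L)$ Lanczos iterations give the estimate of Step 1.1, except with probability $2^{-3L}$ [11]. Replacing any wrong estimate by the exact one gives a valid run. Hence the total failure probability is at most $2^{-2L}+O(L^{35})2^{-3L}\le\delta$.

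In the norm $|\cdot|$, the operator $X$ has norm at most $1$, and its inverse on $V$ has norm at most $3/\sigma$. Solving each of the at most $30L$ systems of Step 2 to relative accuracy $2^{-O(L^2)}$ thus gives $\tilde c$ with $|\tilde c-c|\le L^{-4}|c|$. It also gives an admissible $\Delta$. Conjugate gradients need $O(\sqrt\kappa L^3)$ products for this.

Now minimize $|t\tilde c-v|^2$ on $K(x)$ by the accelerated projected gradient method, starting from $0$. After $O(\sqrt\kappa\log L)$ iterations, the error is at most $L^{-4}|t\tilde c|^2$ [16, §2.2]. The resulting error in (1) is $O(L^{-4})|tc|^2\le L^{-3}|tc|^2$. ∎

## 4. Smooth objective functions.

Now let $\Omega$ be a possibly unbounded polyhedron, given by $q$ inequalities with unit normals, and let $x^0\in\Omega$. We are given tolerances $0<\varepsilon\le\eta$, a slack tolerance $\xi>0$, and a failure probability $\pi\in(0,1)$.

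**Assumption A2.** *The function $f$ is twice continuously differentiable near $\Omega$. On $\Omega$, we have $f\ge f_{\rm low}$ and $\|H(x)\|\le M_1$, and $H$ is $M_2$-Lipschitz. Also, $\|g(x)\|\le M_0$ at feasible points with $f(x)\le f(x^0)$. These constants are known, $M_2>0$, and $M_1\ge\max\{1,\sqrt{M_2\varepsilon}\}$.*

Define $R=\frac14\sqrt{\varepsilon/M_2}$ and
$$T_1=1+384\sqrt{M_2}\,\frac{f(x^0)-f_{\rm low}}{\varepsilon^{3/2}},\qquad T_2=T_1+32M_1\frac{f(x^0)-f_{\rm low}}{\eta^2}.$$

We will call the procedure of Theorem 3.1 after dividing lengths by $S_1=4R\sqrt n$ and objective values by $S_2=S_1(M_0+2M_1S_1)$. Its parameters will be
$$\mu=\frac{M_2RS_1^2}{S_2},\qquad \delta=\min\Big\{\mu,\ \frac{\min\{\xi,R\}}{S_1},\ \frac{\varepsilon S_1}{4S_2},\ \frac{M_2R^3}{6S_2},\ \frac{\eta^2}{32M_1S_2},\ \frac\pi{T_2}\Big\}.$$

**Algorithm 4.1.** Initialize $k\leftarrow0$.

**Step 1.** Set $z\leftarrow x^k$ and define
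$$\psi(x)=g(x^k)^T(x-x^k)+\tfrac12(x-x^k)^T\big(H(x^k)+M_2R\,I\big)(x-x^k).$$

**Step 2.** Apply the procedure of Theorem 3.1 to $\psi$ on $\{x\in\Omega\mid\|x-x^k\|_\infty\le2R\}$, starting from $z$. If its path reaches distance $R$ from $x^k$, go to Step 5. Otherwise let $w$ be its final point.

**Step 3.** Let $w^+=P_\Omega\big(w-\nabla\psi(w)/(2M_1)\big)$. If $\|w^+-w\|\le\eta/(4M_1)$, return $w$.

**Step 4.** Extend the path by the segment $[w,w^+]$. If $\|w^+-x^k\|<R$, set $z\leftarrow w^+$ and go to Step 2.

**Step 5.** Let $x^{k+1}$ be the first point of the path at distance $R$ from $x^k$. Set $k\leftarrow k+1$ and go to Step 1.

**Theorem 4.1.** *Suppose that Assumption A2 holds. With probability at least $1-\pi$, Algorithm 4.1 returns $w\in\Omega$ and a set $J$ of frozen constraints with the following properties. The set $J$ contains every active constraint, and all its slacks are at most $\xi$. With $V=\{v\mid a_j^Tv=0,\ j\in J\}$,*
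$$\|g_P(w)\|\le\eta,\qquad\|P_Vg(w)\|\le\varepsilon,\qquad v^TH(w)v\ge-\sqrt{M_2\varepsilon}\,\|v\|^2\ \text{ for all }v\in V. \tag{12}$$
*Derivatives are used at no more than $T_1$ points, and Steps 2 and 3 are each executed at most $T_2$ times. In total, Step 2 needs either $\tilde O(n^{1/3}T_2)$ factorizations or*
$$\tilde O\big(M_1^{1/2}(M_2\varepsilon)^{-1/4}\,T_2\big)$$
*Hessian-vector products and Euclidean projections.*

*Proof.* We have $\|\nabla^2\psi\|\le2M_1$. If $f(x^k)\le f(x^0)$, then also $\|\nabla\psi(z)\|\le M_0+2M_1R$, so the scaled problem satisfies Assumption A1. Suppose for now that the calls at Step 2 succeed.

For feasible $x$ with $\|x-x^k\|\le R$, Taylor's theorem gives
$$f(x)\le f(x^k)+\psi(x)-\tfrac13M_2R\,\|x-x^k\|^2. \tag{13}$$
Along the path of Step 2, $\psi$ exceeds $\psi(z)$ by at most $\min\{M_2R^3/6,\ \eta^2/(32M_1)\}$. Along $[w,w^+]$ we have $\psi\le\psi(w)$. If Step 3 does not return, then
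$$\psi(w^+)\le\psi(w)-M_1\|w^+-w\|^2\le\psi(w)-\eta^2/(16M_1).$$
Hence, after $n_k$ returns from Step 4 to Step 2 within iteration $k$, we have $\psi(z)\le-n_k\eta^2/(32M_1)$. By (13), $f(z)\le f(x^k)-n_k\eta^2/(32M_1)$. If Step 5 is reached next, then
$$f(x^{k+1})\le f(x^k)-\frac{n_k\eta^2}{32M_1}-\frac{M_2R^3}6 .$$
In particular, $f(x^k)\le f(x^0)$ for all $k$. Since $M_2R^3/6=\varepsilon^{3/2}/(384\sqrt{M_2})$, summation gives the bounds $T_1$ and $T_2$.

These bounds also hold up to a first unsuccessful call. Such a call therefore occurs with probability at most $T_2\delta\le\pi$. The costs follow from Theorem 3.1, in which $\|H\|/\mu\le2M_1/(M_2R)$.

At termination, $\|w-x^k\|<R$, so none of the auxiliary bounds is frozen. Moreover,
$$\|g(w)-\nabla\psi(w)\|\le\tfrac32M_2R^2=\tfrac3{32}\varepsilon .$$
In the original units, (11) gives $\|P_V\nabla\psi(w)\|\le\varepsilon/4+4M_2R^2=\varepsilon/2$, which proves the second inequality in (12). It also gives $\nabla^2\psi\succeq-M_2R\,I$ on $V$. Hence $H(w)\succeq-3M_2R\,I$ on $V$, which proves the third.

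Finally, $\|P_\Omega(w-ug(w))-w\|/u$ is nonincreasing in $u>0$, and $P_\Omega$ is nonexpansive. Thus
$$\|g_P(w)\|\le2M_1\|w^+-w\|+\tfrac3{32}\varepsilon\le\eta .$$
∎

**Corollary 4.1.** *Suppose that Assumption A2 holds, that $\Omega$ is a box, and that $\varepsilon\le1$. With probability at least $1-\pi$, one finds a feasible point that satisfies (12) with doubled right-hand sides, where $V$ is spanned by all the variables strictly between their bounds. Derivatives are used at $O(\varepsilon^{-3/2})$ points. The number of Hessian-vector products is*
$$\tilde O(\varepsilon^{-7/4})\ \text{ if }\eta=\varepsilon^{3/4},\qquad \tilde O(\varepsilon^{-9/4})\ \text{ if }\eta=\varepsilon,$$
*with $O(n)$ further operations per product. Apart from logarithms, the implied constants depend only on $M_1$, $M_2$, and $f(x^0)-f_{\rm low}$.*

*Proof.* Take $\xi=\min\{\varepsilon/(3M_1),R\}/\sqrt n$, and move each frozen variable of $w$ onto a frozen bound. The free variables are now exactly those that span $V$. The displacement is at most $\sqrt n\,\xi$. The maps $g_P$, $g$, and $H$ are Lipschitz with constants $2+M_1$, $M_1$, and $M_2$, respectively. Hence each right-hand side in (12) is at most doubled. ∎

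## 5. Conclusions.

Active-set methods need not pay one iteration for each constraint they acquire. For a normalized quadratic, convex or not, a face can be exhausted to accuracy $\delta$ in an expected number of randomized projections that is polynomial in $\log(q/\delta)$. On a box, under Assumption A2, this gives unscaled second-order conditions on the active face. The method uses $O(\varepsilon^{-3/2})$ evaluations, and its number of Hessian-vector products depends on $n$ only through logarithms.

Several limitations should be stated.

- Theorem 2.1 says nothing about the signs of the multipliers. Releasing constraints still costs the term $\eta^{-2}$ in $T_2$.
- On general polytopes, constraints are acquired within a tolerance, not exactly.
- The bound $\tilde O(n^{1/3})$ counts successive factorizations. It does not improve on the total dense arithmetic of methods that update one factorization $n$ times.
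- We have not proved that the exponents $1/3$ and $9/4$ are optimal.
- The logarithmic exponents were chosen to keep the proofs short and are far too large for practical use. No numerical experiments were performed.

It remains open whether polylogarithmically many factorizations suffice to exhaust a face.

## REFERENCES

[1] N. Bansal, *Constructive algorithms for discrepancy minimization*, in Proceedings of FOCS, 2010.

[2] E. G. Birgin, G. N. Grapiglia, and D. S. Marcondes, *Active-set Newton-MR methods for nonconvex optimization problems with bound constraints*, arXiv:2508.20967, 2025.

[3] E. G. Birgin and J. M. Martínez, *On regularization and active-set methods with complexity for constrained optimization*, SIAM Journal on Optimization, 28 (2018).

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Accelerated methods for nonconvex optimization*, SIAM Journal on Optimization, 28 (2018).

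[5] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, *Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs*, in Proceedings of STOC, 2011.

[6] A. Ene and A. Vladu, *Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares*, in Proceedings of ICML, 2019.

[7] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proceedings of STOC, 2024, arXiv:2311.13738.

[8] P. E. Gill, W. Murray, M. A. Saunders, and M. H. Wright, *Inertia-controlling methods for general quadratic programming*, SIAM Review, 33 (1991).

[9] G. Haeser, H. Liu, and Y. Ye, *Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary*, Mathematical Programming, 178 (2019).

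[10] A. Jambulapati, Y. P. Liu, and A. Sidford, *Improved iteration complexities for overconstrained $p$-norm regression*, in Proceedings of STOC, 2022.

[11] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM Journal on Matrix Analysis and Applications, 13 (1992).

[12] T. Liu and H. Lu, *A new crossover algorithm for LP inspired by the spiral dynamic of PDHG*, arXiv:2409.14715, 2024.

[13] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM Journal on Computing, 44 (2015).

[14] S. Lu, M. Razaviyayn, B. Yang, K. Huang, and M. Hong, *SNAP: Finding approximate second-order stationary solutions efficiently for non-convex linearly constrained problems*, arXiv:1907.04450, 2019.

[15] N. Megiddo, *On finding primal- and dual-optimal bases*, ORSA Journal on Computing, 3 (1991).

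[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[17] Y. Xie and S. J. Wright, *Complexity of a projected Newton-CG method for optimization with bounds*, arXiv:2103.15989, 2021.
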